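# Regression with No Complete Rows: What the Response Can Replace

Claude

*Autonomous unpublished manuscript*

## Outline

1. Introduction, Motivation and Goals
2. Data-Missing Mechanisms
3. A Partition Estimator without Complete Rows
4. Consistency
5. General Conclusions and Contributions
6. Details

## 1. Introduction, Motivation and Goals

Gómez Méndez and Joly [1] grow random forests on incomplete data by using the response to decide where a row with a missing entry belongs. Their consistency theorem concerns an additive regression function, uniform inputs and entries missing completely at random. Behind their method lies a broader question: **how much of a missing input can the response replace?**

The decisive case is a training set with **no complete row**. For instance, one file contains $(\mathbf U,Y)$, another contains $(\mathbf V,Y)$, and we want $m(u,v)=\mathbb E[Y\mid \mathbf U=u,\mathbf V=v]$. No row shows the dependence between the vectors $\mathbf U$ and $\mathbf V$, or their interaction.

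We show that, with independent noise, **$m$ can nevertheless be learned**. It is enough that interactions change the size of effects and not their sign. We then determine **exactly which missingness patterns allow this**, and the **minimax rate**, which is $\log\log n/\log n$ in every dimension.

Earlier work falls in three groups.

- Recent nonparametric results under general missingness at random require the probability of a complete row to be bounded below [2, 3].
- In statistical matching, the joint law of variables that are never seen together is unidentified in general [4]. Kitagawa and Sawada [5] obtain bounds on linear coefficients. Guo, Wildberger and Schölkopf [6] come closest to our use of the response. For independent covariates, they use residual moments to identify functions that are affine in the hidden covariate.
- Monotone functions can be recovered by matching quantiles [7, 8]. Rigollet and Weed [9] found the rate $\log\log n/\log n$ for uncoupled isotonic regression with one covariate and a known design.

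Here the design is unknown and dependent, the missing groups have any dimension, and $m$ need not be additive or monotone.

[1] I. Gómez Méndez. "Random Forests and Autoencoders with Missing Values". Talk, CIMAT, 2021; I. Gómez-Méndez and E. Joly. "On the consistency of a random forest algorithm in the presence of missing entries". arXiv:2011.05433.
[2] B.-E. Chérief-Abdellatif and J. Näf. "Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a Bayesian approach". arXiv:2603.23449.
[3] Y. Zou, H. Hu, G. Kremling and J. Näf. "Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a nonparametric maximum likelihood approach". arXiv:2608.10113.
[4] G. Ridder and R. Moffitt. "The econometrics of data combination". In: *Handbook of Econometrics* 6B (2007).
[5] T. Kitagawa and M. Sawada. "Linear regressions, shorts to long". Discussion Paper A747, Hitotsubashi University, 2023.
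[6] S. Guo, J. Wildberger and B. Schölkopf. "Out-of-variable generalization for discriminative models". In: *ICLR* (2024).
[7] R. Matzkin. "Nonparametric estimation of nonadditive random functions". In: *Econometrica* 71 (2003).
[8] A. Carpentier and T. Schlüter. "Learning relationships between data obtained independently". In: *AISTATS* (2016).
[9] P. Rigollet and J. Weed. "Uncoupled isotonic regression via minimum Wasserstein deconvolution". In: *Information and Inference* 8 (2019).

## 2. Data-Missing Mechanisms

The input $\mathbf X=(\mathbf X^{(1)},\dots,\mathbf X^{(p)})$ consists of $p\ge2$ **groups**, with $\mathbf X^{(h)}\in[0,1]^{d_h}$ and $d=\sum_h d_h$. A group is observed or missing as a whole. The setting of [1] is $d_h=1$.

The **pattern** $S\subset\{1,\dots,p\}$ of a row is its set of missing groups. We observe $n$ independent copies of $(S,\mathbf X^{(-S)},Y)$.

- The mechanism is **missing at random (MAR)** if the probability of $S$ given $(\mathbf X,Y)$ is a function $\pi_S(\mathbf X^{(-S)},Y)$.
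- It is **missing completely at random (MCAR)** if every $\pi_S$ is constant.

We write $\mathcal M$ for the family of patterns that occur. There are no complete rows when $\emptyset\notin\mathcal M$. The two-file problem is $p=2$ and $\mathcal M=\{\{1\},\{2\}\}$.

## 3. A Partition Estimator without Complete Rows

### Regression Framework

Let $Y=Z+\varepsilon$, where $Z=m(\mathbf X)$ and $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $\mathbf X$.

**Definition 1.** Group $h$ has **no crossover** if, for all values $u,u'$ of that group, the sign ($-$, $0$ or $+$) of $m(u,z)-m(u',z)$ does not depend on the value $z$ of the other groups.

Economists call this weak separability. It holds for additive models, for additive models with an unknown strictly increasing link, and for any scalar covariate in which $m$ is strictly increasing.

### Sorting by the Response

Suppose that groups 1 and 2 have no crossover and that $\{1\},\{2\}\in\mathcal M$. Write $\mathbf U=\mathbf X^{(1)}$, $\mathbf V=\mathbf X^{(2)}$, and $\mathbf W$ for the remaining groups, if any. Define

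$$a(u,w)=\min_v m(u,v,w),\qquad b(v,w)=\min_u m(u,v,w).$$

These are the lower edges of the supports of $(\mathbf U,\mathbf W,Z)$ and $(\mathbf V,\mathbf W,Z)$. They sort the values of each group by their effect. Moreover, for any sets $E,E'$,

$$\mathbb 1_{\mathbf U\in E}-\mathbb 1_{\mathbf V\notin E'}=\mathbb 1_{\mathbf U\in E,\,\mathbf V\in E'}-\mathbb 1_{\mathbf U\notin E,\,\mathbf V\notin E'}.\tag{1}$$

This is the identity behind the Fréchet bounds. Its left side does not need $\mathbf U$ and $\mathbf V$ in the same row. If $E$ and $E'$ are sublevel sets of $a$ and $b$, the two events on the right produce disjoint ranges of $Z$. **The point that separates those ranges is a value of $m$.**

### Construction of the Estimator

Let $B$ be the constant of Hypothesis 3 below, and put $\kappa=10B^2$. Let $K$ be an odd integer and $T_K$ the Chebyshev polynomial of degree $K$. For $t\in\mathcal T=K^{-1}\mathbb Z\cap[-1,1]$, define the polynomials

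$$Q_t(z)=T_K(1+t-z)^2,\qquad P_t(z)=\left(\frac{T_K(y)}{Ky}\right)^6\quad\text{with }y=\frac{z-t}{\kappa}.$$

Cut every axis into $K$ equal intervals. This divides the ranges of $\mathbf U$, $\mathbf V$ and $\mathbf W$ into **boxes**. We work separately in each $\mathbf W$-box $D$, with $|D|=1$ if $p=2$.

**Step 1: moments.** For a union $E$ of $\mathbf U$-boxes and a polynomial $P$, let

$$\mu_U(E,P)=|D|^{-1}\,\mathbb E\big[P(Z)\mathbb 1_{\mathbf U\in E,\,\mathbf W\in D}\big],$$

and define $\mu_V$ likewise. For degree at most $6K$, these are linear combinations of the **box moments**

$$\mathbb E[Z^k\mathbb 1_{\mathbf U\in E,\mathbf W\in D}],\qquad \mathbb E[Z^k\mathbb 1_{\mathbf V\in E',\mathbf W\in D}],\qquad 0\le k\le 6K,$$

where $E$ and $E'$ are single boxes.

Let $H_k(y)=\mathbb E(y+\mathrm i\sigma\xi)^k$, with $\xi$ standard normal. These Hermite polynomials satisfy $\mathbb E H_k(z+\varepsilon)=z^k$, a standard device (see [10]). Under MCAR, we estimate a box moment by replacing $Z^k$ with $H_k(Y)$ and averaging over the rows of pattern $\{2\}$ or $\{1\}$, respectively. The MAR version is given in the proof of Lemma 1. Call the results $\widehat\mu_U$ and $\widehat\mu_V$.

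**Step 2: cells.** Give each $\mathbf U$-box $E$ the integer label

$$\alpha(E)=K\max\{t\in\mathcal T:\ \widehat\mu_U(E,Q_t)\le e^{\sqrt K}\},$$

and give each $\mathbf V$-box a label $\beta$ in the same way. The **cell** $(\alpha,\beta)$ consists of the pairs $(u,v)$ with these labels. Let $\lambda_{\alpha\beta}$ be its volume, and put

$$\Gamma_r(\alpha,\beta)=B(3\kappa B)^6\sum_{\alpha',\beta'}\frac{\lambda_{\alpha'\beta'}}{(r+|\alpha'-\alpha|+|\beta'-\beta|)^6}.$$

For a nonempty cell, let $r_{\alpha\beta}$ be the smallest integer $r\ge\kappa B$ such that $\Gamma_r(\alpha,\beta)\le\lambda_{\alpha\beta}/(64B)$.

**Step 3: prediction.** With $r=r_{\alpha\beta}$, compute the score

$$\widehat L(t)=\widehat\mu_U(\{\text{label}\le\alpha+r\},P_t)-\widehat\mu_V(\{\text{label}>\beta+r\},P_t).$$

On the cell $(\alpha,\beta)$, the estimator $m_n$ equals the largest $t\in\mathcal T$ with $\widehat L(t)\ge\lambda_{\alpha\beta}/(32B)$. Empty maxima and empty averages are set to $0$.

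[10] Y. Wu and P. Yang. "Optimal estimation of Gaussian mixtures via denoised method of moments". In: *Annals of Statistics* 48 (2020).

## 4. Consistency

### Hypothesis / Theorem

Fix a set $J\subset\{1,\dots,p\}$ and a nonempty family $\mathcal M$. The answer depends on

$$\nu=\#\{h\in J:\ \{h\}\in\mathcal M\}.$$

**Hypothesis (1).** $Y=m(\mathbf X)+\varepsilon$, where $\mathbf X$ has a positive density $f$ on $[0,1]^d$ and $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $\mathbf X$, with $\sigma>0$. The function $m$ is continuous, and the groups in $J$ have no crossover.

**Hypothesis (2).** The mechanism is MAR, with $\pi_S>0$ for $S\in\mathcal M$ and $\pi_S=0$ otherwise.

We call $m$ **identifiable** if any two models $(f,m,\sigma,\pi)$ that satisfy these hypotheses and give the same law to an observed row have the same $m$.

**Theorem 1.** *Under Hypotheses 1 and 2, $m$ is identifiable if and only if $\emptyset\in\mathcal M$ or $\nu\ge2$.*

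For rates we need a quantitative version of the hypotheses.

**Hypothesis (3).** The numbers $\sigma$ and $B\ge2^{p+1}$ are known, and:

- $1/B\le f\le B$, and $\pi_S\ge1/B$ for $S\in\mathcal M$;
- $|m|\le1$, and $m$ is $B$-Lipschitz for the supremum norm;
- for each group in $J$, $\ |m(u,z)-m(u',z)|\le B\,|m(u,z')-m(u',z')|$ for all $u,u',z,z'$.

Let

$$R_n=\inf_{m_n}\sup\ \mathbb E\int_{[0,1]^d}(m_n-m)^2,$$

where the supremum runs over the MCAR models satisfying Hypotheses 1–3. This risk is within a factor $B$ of the prediction risk. Below, $c$ and $C$ denote positive constants depending only on $B,d,\sigma$, and on $\gamma$ where it appears.

**Theorem 2.** *For all sufficiently large $n$:*

1. *If $\emptyset\in\mathcal M$, then $R_n\le Cn^{-2/(d+2)}$.*
2. *If $\emptyset\notin\mathcal M$ and $\nu\ge2$, then*
$$c\left(\frac{\log\log n}{\log n}\right)^2\le R_n\le C\left(\frac{\log\log n}{\log n}\right)^2.$$
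3. *If $\emptyset\notin\mathcal M$ and $\nu\le1$, then $R_n\ge c$.*

*The estimator of Section 3 attains the upper bound in part 2. Its MAR version attains it uniformly over all MAR mechanisms allowed by Hypothesis 3, provided that $f$ is also $\gamma$-Hölder with constant $B$, for some $\gamma\in(0,1]$.*

Part 1 is classical and is included for comparison.

### Sketch of the Proof

1. About $K\asymp\log n/\log\log n$ moments can be estimated in every box (Lemma 1).
2. These moments give the edges $a$ and $b$ within $C/K$ (Lemma 2).
3. By (1), the score locates $m$ within $Cr_{\alpha\beta}/K$. Cells with a large radius have small total volume (Proposition 1).
4. Two models at distance $c/K$ can share $2K$ conditional moments along every axis (Proposition 2).

### Relevance of Hypothesis 1

**Crossovers.** The function $x^{(1)}+x^{(2)}-2x^{(1)}x^{(2)}$ is used in [1] to defeat the CART criterion. Reflecting either coordinate turns it from $m$ into $1-m$. So with uniform inputs, MCAR and no complete rows, it defeats every method.

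**The joint law.** Suppose that, in the setting of Section 3, $\mathbf V$ is scalar and $m$ is strictly monotone in it. Then $\mathbf V$ is an identified function of $(\mathbf U,\mathbf W,Z)$, so the whole law of $(\mathbf X,Y)$ is identified.

**Other noises.** Under MCAR, Theorem 1 holds for any known law of the independent noise. Indeed, each function $\varphi_A(s)=\mathbb E[e^{\mathrm isZ}\mathbb 1_{\mathbf X^{(-S)}\in A}]$ is entire, and the data determine it near $0$.

The noise law may even be unknown and centered, if we keep to models whose functions $\varphi_A$ for $S=\{2\}$ have no common complex zero. For two indistinguishable models, $\varphi'_A=\rho\,\varphi_A$, where $\rho$ is the ratio of the characteristic functions of $Z'$ and $Z$. The condition leaves $\rho$ with no zeros or poles, so Hadamard's factorization gives $\rho(s)=e^{c_0+c_1s}$. Since $\rho(0)=1$ and $\mathbb EZ=\mathbb EZ'$, we get $\rho=1$. The two noises then have the same characteristic function near $0$, and the previous argument applies.

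## 5. General Conclusions and Contributions

- **Complete rows are not necessary** for nonparametric regression, even with unknown dependence and interactions between groups that are never seen together.
- **The response replaces one group and no more.** Two different groups without crossover must each occur as the only missing group of a row.
- **The exact price is the rate $\log\log n/\log n$.** It is slow, and no method improves it over the class.

The rate is proved for known $\sigma$, and the lower bound uses designs that are not smooth. We make no claim about the greedy forest of [1] in this setting.

## 6. Details

### Proof of Theorem 1

**Sufficiency.** Take two models with the same observed law, and mark the second with primes. Since $Z$ is bounded, $2s^{-2}\log\mathbb Ee^{sY}\to\sigma^2$ as $s\to\infty$. Hence $\sigma=\sigma'$.

Let $g_S>0$ be the density of $(\mathbf X^{(-S)},Y)$, so that $\pi_Sg_S=\pi'_Sg'_S$. We use the standard uniqueness argument for ignorable mechanisms (cf. [11]). Let $R=g'_S/g_S$, evaluated at the observed row. Since $\sum_S\pi_S=\sum_S\pi_S'=1$ almost everywhere,

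$$\mathbb ER=\sum_S\int\pi_Sg'_S=1,\qquad\mathbb ER^{-1}=\sum_S\int\pi'_Sg_S=1.$$

Thus $\mathbb E(R+R^{-1}-2)=0$, and $g_S=g'_S$ almost everywhere for $S\in\mathcal M$. Dividing characteristic functions by that of the noise shows that $(\mathbf X^{(-S)},Z)$ has the same law in both models. This settles the case $\emptyset\in\mathcal M$.

Now suppose $\nu\ge2$, and number the groups as in Section 3. The support of $(\mathbf U,\mathbf W,Z)$ is the image of the cube under $(u,v,w)\mapsto(u,w,m(u,v,w))$. It determines $a$, so $a=a'$. Likewise $b=b'$.

Because group 2 has no crossover, a single point $v_*$ minimizes $m(u,\cdot,w)$ for all $(u,w)$. So $a(u,w)=m(u,v_*,w)$. Because group 1 has no crossover,

$$\operatorname{sign}\big(m(u',v,w)-m(u,v,w)\big)=\operatorname{sign}\big(a(u',w)-a(u,w)\big).\tag{2}$$

The same holds for $b$.

Fix a $w$ at which the conditional laws of $(\mathbf U,Z)$ and of $(\mathbf V,Z)$ agree in the two models. Almost every $w$ qualifies. Fix also $(u,v)$ and $\eta>0$, and let

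$$E=\{a(\cdot,w)\le a(u,w)+\eta\},\qquad E'=\{b(\cdot,w)\le b(v,w)+\eta\},\qquad M_\eta=\max_{E\times E'}m(\cdot,\cdot,w).$$

By (2), $m(\cdot,\cdot,w)>M_\eta$ on $E^c\times E'^c$. The signed measure

$$\mathbb P[\mathbf U\in E,\,Z\in\cdot\mid w]-\mathbb P[\mathbf V\notin E',\,Z\in\cdot\mid w]$$

is common to both models. By (1), its positive part is $\mathbb P[(\mathbf U,\mathbf V)\in E\times E',\,Z\in\cdot\mid w]$.

The set $E\times E'$ is a neighborhood of $(u,v)$, so the top of the support of this positive part lies in $[m(u,v,w),M_\eta]$. By compactness and (2), $M_\eta\downarrow m(u,v,w)$ as $\eta\downarrow0$. Hence $m(u,v,w)=m'(u,v,w)$, and continuity extends this to every $w$.

**Necessity.** Suppose $\emptyset\notin\mathcal M$ and $\nu\le1$. Number the groups so that $\{h\}\notin\mathcal M$ for all $h\in J'=J\setminus\{1\}$. We use one coordinate $x_h$ from each group, and make the other coordinates independent, uniform and irrelevant. The pattern is uniform on $\mathcal M$ and independent of the data. Put

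$$G(x_2,\dots,x_p)=\prod_{h<k,\ h,k\in J'}(x_h-x_k)\prod_{l\notin J\cup\{1\}}(2x_l-1).$$

Let $(T,X_2,\dots,X_p)$ be uniform on $[0,1]^p$. For small $\eta>0$, define $X_1^\pm\in[0,1]$ and $Z$ by

$$T=X_1^\pm\pm\eta X_1^\pm(1-X_1^\pm)G,\qquad Z=\frac1p\Big(T+\sum_{h\in J'}X_h\Big).$$

This gives two models,

$$f_\pm=1\pm\eta(1-2x_1)G,\qquad m_\pm=\frac1p\Big(x_1\pm\eta x_1(1-x_1)G+\sum_{h\in J'}x_h\Big).$$

For $\eta$ small in terms of $p$, we have $f_\pm\in[1/2,2]$. The partial derivatives of $m_\pm$ are at most $2/p$ in modulus, and at least $1/(2p)$ in the directions of $J$. Both models satisfy Hypotheses 1–3, and $m_+\neq m_-$.

If $1\in S$, the observed row is the same in both models. If $1\notin S$, then $S$ contains an index $l\notin J$ or two indices of $J'$. Reflect $X_l$ in the first case, and exchange the two coordinates in the second. This preserves the uniform law and $Z$, and among $X_2,\dots,X_p$ it moves only missing coordinates. It changes $G$ into $-G$, so it exchanges $X_1^+$ and $X_1^-$. The observed laws therefore coincide. $\blacksquare$

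### Proof of Theorem 2

Part 1 is the usual bound for the partitioning estimate [12, Theorem 4.3], applied to the complete rows and truncated to $[-1,1]$. Part 3 follows from the two models just constructed. Part 2 rests on three statements.

**Lemma 1.** *Let $K$ be the largest odd integer below $c\log n/\log\log n$, with $c$ small enough. In both the MCAR and the MAR setting of Theorem 2, all box moments are estimated within $K^{-K}$ with probability at least $1-n^{-c'}$, for some $c'>0$ and all large $n$.*

**Proposition 1.** *If $K\ge C$ and all box moments are estimated within $K^{-K}$, then $\int(m_n-m)^2\le CK^{-2}$.*

**Proposition 2.** *For every $K\ge2$ there are pairs $(f_0,m_0)$ and $(f_1,m_1)$ satisfying Hypotheses 1 and 3 with $J=\{1,\dots,p\}$, such that $\int(m_1-m_0)^2\ge cK^{-2}$ and*

$$\int f_0\,m_0^k\,d\mathbf x^{(h)}=\int f_1\,m_1^k\,d\mathbf x^{(h)}\qquad\text{for all }h,\text{ all }k<2K\text{ and a.e. }\mathbf x^{(-h)}.\tag{3}$$

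Since $|m_n-m|\le2$, Lemma 1 and Proposition 1 give the upper bounds.

For the lower bound, apply Proposition 2 with $K=\lceil2\log n/\log\log n\rceil$ and a pattern uniform on $\mathcal M$. The Gaussian density satisfies

$$\phi_\sigma(y-z)=\sum_k\frac{(-z)^k}{k!}\phi_\sigma^{(k)}(y),\qquad\|\phi_\sigma^{(k)}\|_1\le\sigma^{-k}\sqrt{k!}.$$

By (3), for each $h$ the two laws of $(\mathbf X^{(-h)},Y)$ are at total variation distance at most

$$\sum_{k\ge2K}\frac{\sigma^{-k}}{\sqrt{k!}}=n^{-2+o(1)}.$$

Every pattern hides some group, so the same bound holds for an observed row. The laws of the two samples are thus at distance $o(1)$. Le Cam's two-point inequality gives $R_n\ge c\int(m_1-m_0)^2\ge cK^{-2}$. $\blacksquare$

### Proof of Proposition 1

The polynomials $Q_t$ and $P_t$ have degree at most $6K$, and the absolute values of their coefficients sum to at most $C^K$. So for large $K$, every estimated quantity in Steps 2 and 3 has error at most

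$$2K^{2d}C^KK^{-K}<\frac{K^{-d}}{64B}.\tag{4}$$

Fix a box $D$ with center $w_D$. Under the normalization $|D|^{-1}$, a set of pairs $(u,v)$ of volume $\lambda$ has mass between $\lambda/B$ and $B\lambda$.

**Lemma 2.** *If $E$ is a $\mathbf U$-box with center $u_E$, then $|\alpha(E)-Ka(u_E,w_D)|\le B+1$. The same holds for $\beta$ and $b$.*

*Proof.* We have $Q_t\ge0$ everywhere and $Q_t\le1$ on $[t,1]$. For $z\le t-1/K$ and $K\ge13$,

$$Q_t(z)\ge\tfrac14\big(1+\sqrt{2/K}\big)^{2K}\ge\tfrac14e^{2\sqrt K}.$$

Write $a=a(u_E,w_D)$. On $\{\mathbf U\in E,\mathbf W\in D\}$ we have $Z\ge\max(-1,a-B/K)$. Any $t\in\mathcal T$ up to this value has $\mu_U(E,Q_t)\le B$, and passes the test of Step 2.

If moreover $\mathbf V$ lies in the box containing $v_*$, then $Z\le a+B/K$. Hence any $t\ge a+(B+1)/K$ has $\mu_U(E,Q_t)\ge K^{-d}e^{2\sqrt K}/(4B)$, and fails the test. $\square$

**Labels control the values of $m$.** By Hypothesis 3, the two differences in (2) are within a factor $B$ of each other. Take points $\mathbf x,\mathbf x'$ whose $\mathbf W$-parts lie in $D$, in cells $(\alpha,\beta)$ and $(\alpha',\beta')$. Move them to the centers of their boxes, change one group at a time, and apply Lemma 2. This gives

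$$K\big(m(\mathbf x')-m(\mathbf x)\big)=\theta_1(\alpha'-\alpha)+\theta_2(\beta'-\beta)+e,\tag{5}$$

with $\theta_1,\theta_2\in[1/B,B]$ and $|e|\le B+4B(B+1)\le\kappa-1$.

**The kernel.** For odd $K$ and $|y|\le1$, we have $|T_K(y)|=|\sin(K\arcsin y)|$. So for $z\in[-1,1]$,

$$0\le P_t(z)\le\Big(\frac{\kappa}{K|z-t|}\Big)^6,\qquad P_t(z)\ge\Big(\frac2\pi\Big)^6>\frac1{16}\quad\text{if }K|z-t|\le\kappa.\tag{6}$$

**Error at a point.** Fix $\mathbf x$. Write $r=r_{\alpha\beta}$, $\lambda=\lambda_{\alpha\beta}\ge K^{-d}$ and $\Delta=|\alpha'-\alpha|+|\beta'-\beta|$. By (1), the exact score $L(t)$ is the normalized expectation of $P_t(Z)$ on the lower quadrant $\{\alpha'\le\alpha+r,\ \beta'\le\beta+r\}$, minus the same on the upper quadrant $\{\alpha'>\alpha+r,\ \beta'>\beta+r\}$.

Let $t_0\in\mathcal T$ be nearest to $m(\mathbf x)$. The cell of $\mathbf x$ lies in the lower quadrant, and on it $P_{t_0}(Z)\ge1/16$ by (5) and (6). On the upper quadrant $\Delta>2r\ge2\kappa B$, so

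$$K\big(m(\mathbf x')-t_0\big)\ge\frac\Delta B-\kappa\ge\frac{\Delta+r}{3B}.$$

Therefore

$$L(t_0)\ge\frac\lambda{16B}-\Gamma_r(\alpha,\beta)\ge\frac{3\lambda}{64B}.$$

By (4), $t_0$ passes the test of Step 3.

Next let $t\ge m(\mathbf x)+6Br/K$. On the lower quadrant, the positive parts of $\alpha'-\alpha$ and $\beta'-\beta$ sum to at most $2r$. So (5) gives $K(m(\mathbf x')-m(\mathbf x))\le4Br-\Delta/B+\kappa$, and hence

$$K\big(t-m(\mathbf x')\big)\ge2Br+\frac\Delta B-\kappa\ge\frac{\Delta+r}{B}.$$

The upper quadrant contributes a nonpositive amount. Thus $L(t)\le\Gamma_r(\alpha,\beta)\le\lambda/(64B)$, and $t$ fails the test by (4). We conclude that

$$|m_n(\mathbf x)-m(\mathbf x)|\le6B\,r_{\alpha\beta}/K.\tag{7}$$

**Large radii are rare.** Let $r\ge\kappa B$ be an integer. If $r_{\alpha\beta}>r$, then $\lambda_{\alpha\beta}<64B\,\Gamma_r(\alpha,\beta)$. Since the volumes sum to one,

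$$\sum_{r_{\alpha\beta}>r}\lambda_{\alpha\beta}\le64B\sum_{\alpha,\beta}\Gamma_r(\alpha,\beta)\le C\sum_{(i,j)\in\mathbb Z^2}(r+|i|+|j|)^{-6}\le Cr^{-4}.$$

Hence $\sum\lambda_{\alpha\beta}r_{\alpha\beta}^2\le C$. Square (7), integrate, and sum over the boxes $D$. $\blacksquare$

### Proof of Lemma 1

Let $\xi,\xi'$ be independent standard normals. For $|z|\le1$ and $k\le6K$, Jensen's inequality gives

$$\mathbb EH_k(z+\varepsilon)^2\le\mathbb E\big(1+\sigma|\xi+\mathrm i\xi'|\big)^{2k}\le K^{CK}.\tag{8}$$

We show that each box moment is estimated with mean absolute error at most $K^{CK}n^{-s}$, for some fixed $s>0$. Markov's inequality and a union bound then give failure probability at most $K^{C'K}n^{-s}$. This is at most $n^{-s/2}$ when $c$ is small.

**MCAR.** Outside an event of exponentially small probability, each of the two patterns has at least $n/(2B)$ rows. Given the patterns, the averages are unbiased. So (8) gives the claim with $s=1/2$.

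**MAR.** We first fit a tree by maximum likelihood, ignoring the mechanism as in [3]. Let $\ell=\lceil n^{1/(d+1)}\rceil$, and divide the cube into $\ell^d$ equal cubic leaves. Let $\mathcal N$ be the set of pairs $\vartheta=(f_\vartheta,m_\vartheta)$ that are constant on leaves and satisfy:

- $m_\vartheta$ takes values in $\ell^{-1}\mathbb Z\cap[-1,1]$;
- $f_\vartheta$ is a density proportional to a function with values in $\{1/\ell,2/\ell,\dots,\ell\}$.

Then $\log|\mathcal N|\le C\ell^d\log\ell$. Put

$$g_{\vartheta,S}(\mathbf x^{(-S)},y)=\int f_\vartheta(\mathbf x)\,\phi_\sigma\big(y-m_\vartheta(\mathbf x)\big)\,d\mathbf x^{(S)}.$$

Let $\widehat\vartheta$ maximize $\prod_ig_{\vartheta,S_i}(\mathbf X_i^{(-S_i)},Y_i)$ over $\mathcal N$. The estimated box moments are those of the model $\widehat\vartheta$.

The functions $q_\vartheta=\pi_Sg_{\vartheta,S}$ are probability densities for an observed row, and $\widehat\vartheta$ also maximizes their likelihood. Let $q$ be the true density and $\mathcal A(\vartheta)=\int\sqrt{q\,q_\vartheta}$. We follow the argument of Barron and Cover [13]. With the ratios evaluated at the observed rows,

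$$\mathbb E\sum_{\vartheta\in\mathcal N}\mathcal A(\vartheta)^{-n}\prod_{i=1}^n\sqrt{q_\vartheta/q}=|\mathcal N|.$$

Keep only the term $\widehat\vartheta$, bound its likelihood below by that of a fixed $\vartheta_*\in\mathcal N$, and apply Jensen's inequality to the logarithm. This gives

$$\mathbb E\int\big(\sqrt q-\sqrt{q_{\widehat\vartheta}}\big)^2\le-2\,\mathbb E\log\mathcal A(\widehat\vartheta)\le D_{KL}(q\|q_{\vartheta_*})+\frac{2\log|\mathcal N|}n.$$

For large $n$, rounding $f$ and $m$ on the leaves gives a $\vartheta_*$ within $C\ell^{-\gamma}$ of $(f,m)$ in supremum norm. By data processing,

$$D_{KL}(q\|q_{\vartheta_*})\le D_{KL}(f\|f_{\vartheta_*})+\frac{\|m-m_{\vartheta_*}\|_\infty^2}{2\sigma^2}\le C\ell^{-2\gamma}.$$

For $S=\{1\}$ and $S=\{2\}$ we have $\pi_S\ge1/B$. So for some $s>0$,

$$\mathbb E\int\big(\sqrt{g_S}-\sqrt{g_{\widehat\vartheta,S}}\big)^2\le Cn^{-2s}.$$

The error in a box moment is at most $\int|H_k(y)|\,|g_S-g_{\widehat\vartheta,S}|$. Factor the difference of densities and apply the Cauchy–Schwarz inequality. Since (8) holds under both densities, the mean error is at most $K^{CK}n^{-s}$. $\blacksquare$

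### Proof of Proposition 2

We add small bumps to $m$ and hide them by reweighting the design. As before, one coordinate per group is enough.

**Two sequences with vanishing moments.** Let $N=9K$. We claim that there are $\theta,\theta'\in[-2,2]^{\{0,\dots,N-1\}}$ and a set $F$ of $K$ indices such that:

- both sequences are orthogonal to all polynomials of degree less than $2K$;
- both equal $1$ on $F$;
- their supports intersect only in $F$.

For $\tau\in\{1/3,2/3\}$, let $\omega_j$, for $-K\le j<K$, be the Lagrange weights that recover the value at $0$ from the nodes $j+\tau$. Then

$$|\omega_j|\ \propto\ \frac1{|j+\tau|\,(K+j)!\,(K-1-j)!}.$$

The weights $\omega_0$ and $\omega_{-1}$ are positive. Moving outward on either side, the signs alternate and the moduli decrease, by a factor of at least two at the first step. The weights sum to one, so $\omega_0+\omega_{-1}\le2$. It follows that every sum of consecutive weights has modulus at most $2$.

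The signed measure

$$\sum_{i=1}^K\Big(\delta_i-\sum_j\omega_j\,\delta_{i+j+\tau}\Big)$$

annihilates polynomials of degree less than $2K$, and its masses lie in $[-2,2]$. Its images under $t\mapsto3t+3K-3$, for the two values of $\tau$, are the required $\theta$ and $\theta'$. Outside $F$, their supports lie in different residue classes modulo $3$.

**The models.** Divide $[0,1]^p$ into $N^p$ equal cubes, indexed by $i=(i_1,\dots,i_p)$. Put $\Theta_i=\prod_h\theta_{i_h}$ and $\Theta'_i=\prod_h\theta'_{i_h}$. Their supports intersect exactly in $F^p$. Let $I_1$ be the support of $\Theta$, and let $I_0=I_1\setminus F^p$.

Fix a smooth nonzero $\psi$ with compact support in $(0,1)^p$, such that $|\psi|\le1/2$ and $|\partial_h\psi|\le1/2$. For $j\in\{0,1\}$, set

$$m_j(\mathbf x)=\frac1{2p}\Big(\sum_hx_h+\frac1N\sum_{i\in I_j}\psi(N\mathbf x-i)\Big).$$

All partial derivatives lie in $[1/(4p),3/(4p)]$, so both functions are admissible. Moreover,

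$$\int(m_1-m_0)^2=9^{-p}(2pN)^{-2}\int\psi^2\ge cK^{-2}.$$

Let $\eta=2^{-p-1}$. Give cube $i$ the weights

$$w^0_i=\begin{cases}\eta&\text{if }i\in F^p,\\1&\text{otherwise,}\end{cases}\qquad w^1_i=w^0_i+\eta(\Theta_i-\Theta'_i).$$

Both families lie in $[\eta,3/2]$. They have the same mean, since $\Theta$ and $\Theta'$ sum to zero, and this mean belongs to $[3/4,1]$. Dividing by it gives densities $f_0,f_1$ with values in $[1/B,B]$.

**Matching of the moments.** Write $\mathbf x=(i+u)/N$ with $u\in[0,1)^p$, and let $s=\sum_hx_h/(2p)$. For every polynomial $P$,

$$w^1_iP\big(m_1(\mathbf x)\big)-w^0_iP\big(m_0(\mathbf x)\big)=\eta\,\Theta_i\,P\Big(s+\frac{\psi(u)}{2pN}\Big)-\eta\,\Theta'_i\,P(s).$$

This is checked separately for $i\in F^p$, for $i\in I_0$ (where $\Theta'_i=0$), and for $i\notin I_1$ (where $\Theta_i=0$).

Fix $u$ and all indices except $i_h$. If $\deg P<2K$, both evaluations of $P$ on the right are polynomials in $i_h$ of degree less than $2K$. The sum over $i_h$ therefore vanishes. Integrating over $u_h$ gives (3). $\blacksquare$

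[11] R. Gill, M. van der Laan and J. Robins. "Coarsening at random: characterizations, conjectures, counter-examples". In: *Proceedings of the First Seattle Symposium in Biostatistics* (1997).
[12] L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression.* Springer, 2002.
[13] A. Barron and T. Cover. "Minimum complexity density estimation". In: *IEEE Transactions on Information Theory* 37 (1991).
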